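\documentclass[prx,twocolumn,floatfix,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Expressibility determines barren plateaus in locally scrambled ans\"atze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ansatz that is close to a unitary 2-design has small cost gradients, but the converse fails in general. Moreover, the known bound in terms of the Hamiltonian-dependent frame potential $f$, normalized here to equal one for a fixed circuit, is informative only when $f=O(4^{-n})$ on $n$ qubits. We show that $f$ controls the landscape from both sides if the input is a pure product state and the ansatz begins with a layer of single-qubit 2-designs. The normalized cost then obeys $f\le\Var C\le f^{1/\log_3(6n)}$, and for independent uniform angles there is a barren plateau if and only if $f$ is exponentially small. The first exponent is optimal and the second is asymptotically optimal. Our main result removes the dependence on $n$. If every two-qubit gate is surrounded by single-qubit 2-designs and has entangling power bounded away from zero, then every Pauli cost obeys $f\le\Var C\le f^{c}$, where $c>0$ is independent of the system size, the depth, the connectivity and the locality of the cost. One can take $c=1/7$ for CZ or CNOT gates. For Haar-random gates the best exponent lies between $0.28$ and $0.37$. The proof uses a fractional moment of the Pauli spectrum that none of these gates can increase.
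\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm tunes the angles of a circuit, the ansatz, to minimize a cost measured on a quantum computer~\cite{VQA}. Its first steps depend on the gradient at a random starting point. When that gradient is exponentially small in the number of qubits, the cost is said to have a barren plateau~\cite{McClean,Review}.

One cause of barren plateaus is expressibility, the ability of an ansatz to imitate a Haar-random unitary~\cite{Sim,Nakaji}. Holmes, Sharma, Cerezo and Coles~\cite{Holmes} made this quantitative. They bounded the gradient variance from above by the distance of the ansatz from a 2-design, and introduced a Hamiltonian-dependent frame potential to evaluate that distance. They also argued that expressibility gives no meaningful lower bound. Their examples were an ansatz that commutes with the measured operator, and a product of single-qubit rotations, which is far from a 2-design but has a barren plateau for global costs~\cite{CerezoCost}. They asked whether their bounds can be tightened, and how the plateaus of global costs should be understood.

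Later two-sided results take one of two routes. The first assumes that the circuit is deep enough to be a 2-design on the group it generates, and computes the variance by representation theory~\cite{Ragone,Fontana,Xie}. The second works at finite depth and follows the supports of Pauli strings~\cite{Uvarov}. For two-qubit 2-design gates, Napp~\cite{Napp} wrote the variance as a probability for the random walk of Ref.~\cite{Dalzell}. For Clifford gates and Pauli rotations, Letcher, Woerner and Zoufal~\cite{Letcher} bounded it on both sides by averages over light-cone sizes. These results support the view that a barren plateau occurs when the measured operator explores an exponentially large space, and that provably avoiding one confines the problem to a polynomially large space~\cite{Review,CerezoSim}. To our knowledge, however, no measure of expressibility has been shown to determine the variance at arbitrary depth. Truncating to low Pauli weight~\cite{Angrisani} does not settle the polynomial case, since it leaves $n^{O(\log n)}$ dimensions.

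Here we show that the frame potential of Ref.~\cite{Holmes} is such a measure, for product inputs and ans\"atze that contain random single-qubit rotations. It should be compared with its value for a fixed circuit, rather than with its Haar value. We call this ratio $f$.

Our results are collected in Table~\ref{tab}. One initial layer of single-qubit 2-designs makes $f$ a lower bound on the cost variance, and makes exponential decay of the two quantities equivalent. This covers global costs, and the equivalence extends to the ansatz simulated in Ref.~\cite{Holmes}. A quasi-polynomial gap remains between the bounds, and we construct ans\"atze that realize it. Our main theorem closes this gap when all gates are surrounded by single-qubit 2-designs and are not too weakly entangling. For Pauli costs, the variance and $f$ are then polynomially equivalent on every architecture.

\begin{table}[t]
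\begin{ruledtabular}
\begin{tabular}{lll}
Single-qubit 2-designs & Bounds on $\Var C$ & Limits\\
\hline
None & no equivalence & Sec.~\ref{sec:bp}\\
On the input & $f$ and $f^{1/\log_3(6n)}$ & Thm.~\ref{thm:opt}\\
Around every gate & $f$ and $f^{c}$ & Thm.~\ref{thm:tree}
\end{tabular}
\end{ruledtabular}
\caption{\textbf{Summary of results} for a Pauli cost and a pure product input. The exponent $c$ depends only on a lower bound for the entangling power of the gates.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{General framework}

Let $n\ge2$ and $d=2^n$. The cost is
\begin{equation}
C=\Tr[H_U\rho],\qquad H_U:=U^\dagger HU .
\end{equation}
Unless stated otherwise, $\rho$ is a pure product state. We shift and rescale the Hermitian operator $H$ so that
\begin{equation}\label{eq:norm}
\Tr H=0,\qquad \Tr H^2=d,
\end{equation}
as for a Pauli string. All statements about barren plateaus refer to this normalization.

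As in Ref.~\cite{Holmes}, the ansatz is
\begin{equation}\label{eq:ansatz}
U(\thv)=\prod_{j=1}^D e^{-i\theta_jV_j}W_j,\qquad V_j=V_j^\dagger,\quad V_j^2=\openone,
\end{equation}
with independent angles uniform on $[0,2\pi]$. The $V_j$ and the unitaries $W_j$ may also be random, independently of the angles. Averages include all of this randomness.

A \emph{scrambler} is the single-qubit gate
\begin{equation}\label{eq:scr}
u=e^{-i\theta_3(X+Y+Z)/\sqrt3}\,e^{-i\theta_2Z}\,e^{-i\theta_1Y},
\end{equation}
with three angles of its own. It is an exact 2-design (Appendix~\ref{ap:pre}). We use two kinds of locally scrambled ansatz.

An ansatz is \emph{input-scrambled} if $U=U'(u_1\otimes\dots\otimes u_n)$, where the $u_i$ are scramblers and $U'$ is any ansatz independent of them.

It is \emph{gate-scrambled} if, in addition, $U'$ is a sequence of two-qubit gates, each followed by a scrambler on both of its qubits. The gates act on any fixed sequence of pairs. Each gate is either fixed or drawn independently from a distribution of its own.

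\subsection{Expressibility}

Let $\tilde U$ be an independent copy of $U$, and define
\begin{equation}\label{eq:f}
f:=\E\left(\frac{\Tr[H_UH_{\tilde U}]}{d}\right)^2 .
\end{equation}
This is the Hamiltonian-dependent frame potential of Ref.~\cite{Holmes} divided by $d^2$.\footnote{We take it in the Heisenberg picture, which is the form used in the proofs of Ref.~\cite{Holmes}.} It carries the same information as their expressibility measure $\varepsilon^H=\|\E H_U^{\otimes2}-\E_{\rm Haar}H_U^{\otimes 2}\|_2$, because
\begin{equation}\label{eq:feps}
f=\left(\frac{\varepsilon^H}{d}\right)^2+\frac1{d^2-1}.
\end{equation}
Smaller $f$ means greater expressibility. One can read $1/f$ as the effective dimension explored by $H_U$. It is $1$ for a fixed circuit and $d^2-1$ for a 2-design. It is $\dim\mathfrak g$ when $iH$ lies in a simple Lie algebra $\mathfrak g$ and $U$ is Haar random in the corresponding group.

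\subsection{Gradient Magnitudes}

We write
\begin{equation}
v:=\Var C,\qquad G:=\max_k\Var\partial_kC .
\end{equation}
Concentration of the cost and of its gradient are known to go together~\cite{Arrasmith,Napp,Miao}. For an input-scrambled ansatz, Appendix~\ref{ap:pre} gives
\begin{equation}\label{eq:Gv}
\frac{4v}{3n}\le G\le4v .
\end{equation}

\subsection{Barren Plateaus}\label{sec:bp}

A family of costs has a barren plateau if $G=O(2^{-\gamma n})$ for some $\gamma>0$. For a pure input, the Hamiltonian-dependent bound in Theorem~1 of Ref.~\cite{Holmes} reads
\begin{equation}\label{eq:old}
\Var\partial_kC\le\Var_L\partial_kC+4\varepsilon_L^H .
\end{equation}
Here $\varepsilon^H_L$ refers to the part of the circuit after gate $k$, assumed independent of the rest, and $\Var_L$ is the variance when that part is a 2-design. Averaging over the rest contracts the Hilbert--Schmidt norm, so $\varepsilon_L^H\ge\varepsilon^H$. By Eq.~\eqref{eq:feps}, the right side of Eq.~\eqref{eq:old} is below the trivial bound $4$ for a Pauli cost only if $f<2/(d^2-1)$.

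Without some assumption on the ansatz, exponentially small $f$ is neither necessary nor sufficient for a barren plateau. An ansatz that commutes with $H$ has $f=1$ and $G=0$~\cite{Holmes}. In the other direction, take $H=X_1$, $U=\prod_{j\ge2}e^{-i\theta_jZ_1Z_j}$ and the input $|+\rangle|0\cdots0\rangle$. Then $C=\cos(2\sum_j\theta_j)$, so $G=2$. The overlap in Eq.~\eqref{eq:f} is $\prod_j\cos2(\theta_j-\tilde\theta_j)$, so $f=2^{1-n}$.

\section{Main Results}

\subsection{Analytic Bounds}

One layer of scramblers excludes both behaviors. The following theorem is proved in Appendix~\ref{ap:one}.

\begin{thm}\label{thm:one}
For an input-scrambled ansatz, a pure product input and any $H$ obeying Eq.~\eqref{eq:norm},
\begin{align}
v&\ge f,\label{eq:low}\\
v^r&\le f\left[(1+3^{1-r})^n-1\right]\quad\text{for all real }r\ge2.\label{eq:up}
\end{align}
In particular, $v\le f^{1/\log_3(6n)}$.
\end{thm}

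\begin{cor}\label{cor:one}
Under these assumptions, there is a barren plateau if and only if $f=O(2^{-\gamma n})$ for some $\gamma>0$.
\end{cor}

Indeed, Eqs.~\eqref{eq:Gv} and \eqref{eq:low} give $f\le3nG/4$. Conversely, if $f=O(2^{-\gamma n})$, choose $r$ with $1+3^{1-r}\le2^{\gamma/2}$. Then $G=O(2^{-\gamma n/(2r)})$.

In terms of $\varepsilon^H$, Eq.~\eqref{eq:old} certifies a plateau only when $\varepsilon^H\le2^{-\Omega(n)}$. For this class of ans\"atze the exact condition is $\varepsilon^H\le2^{n-\Omega(n)}$.

\medskip
\paragraph*{Global costs.} A single layer of scramblers with $H=Z^{\otimes n}$ has $v=f=3^{-n}$. Here $\varepsilon^H$ grows like $(4/3)^{n/2}$, so Eq.~\eqref{eq:old} misses the plateau. The ansatz is far from a 2-design, but it spreads $H$ over $3^n$ dimensions, and this accounts for the variance exactly.

\medskip
\paragraph*{Other first layers.} The equivalence does not require exact 2-designs. Appendix~\ref{ap:other} proves it for two standard choices.

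\begin{prop}\label{prop:other}
Suppose that one of the following holds.

(a) The input is $|0\rangle^{\otimes n}$, $H$ obeys Eq.~\eqref{eq:norm}, and the ansatz is input-scrambled with each $u_i$ replaced by $e^{-i\theta_2Z}e^{-i\theta_1Y}$.

(b) $H$ is a nonidentity Pauli string and, as in the numerics of Ref.~\cite{Holmes}, the input is $(e^{-i\pi Y/8}|0\rangle)^{\otimes n}$ and the ansatz has any positive number of layers, each made of rotations about independent uniformly chosen $X$, $Y$ or $Z$ axes followed by a CZ ladder.

Then for all $r\ge2$,
\begin{equation}
\frac{2f^3}{n}\le G\le4\left[f\,(1+3^{1-r})^n\right]^{1/(2r)},
\end{equation}
so the conclusion of Corollary~\ref{cor:one} holds.
\end{prop}

\medskip
\paragraph*{A dimension-free bound.} Theorem~\ref{thm:one} allows an inverse-polynomial variance together with $1/f=n^{\Theta(\log n)}$. Our main result rules this out for gate-scrambled ans\"atze whose gates are sufficiently entangling.

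Let a gate act on qubits $i$ and $j$. Conjugate one of $X_i,Y_i,Z_i$ by it and expand the result in Pauli strings. Let $a$, $b$ and $\eta$ be the total squared coefficients on strings with support $\{i\}$, $\{j\}$ and $\{i,j\}$, averaged over the three Paulis and over the gate. Then $a+b+\eta=1$. The number $\eta\in[0,2/3]$ is three times the entangling power of Ref.~\cite{Zanardi}. It equals $2/3$ for CZ, CNOT and iSWAP, and $3/5$ for a Haar-random gate.

\begin{thm}\label{thm:main}
Consider a gate-scrambled ansatz of any depth and connectivity in which every gate has $\eta\ge\eta_0>0$ or is a fixed SWAP. Let the input be a pure product state, and let $H$ obey Eq.~\eqref{eq:norm} and have $M$ Pauli terms of any weights. Then
\begin{equation}\label{eq:main}
f\le v\le(Mf)^c ,
\end{equation}
where one can take
\begin{enumerate}
\item[(i)] $c=\eta_0/(4+\eta_0)$ in general;
\item[(ii)] $c=1/[1+10\ln(3/\eta_0)]$ if all the two-qubit gates are fixed;
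\item[(iii)] $c=0.28$ if all the gates are 2-designs. In this case they may act on blocks of any sizes.
\end{enumerate}
\end{thm}

Part (i) gives $c=1/7$ for CZ, CNOT and iSWAP. Part (iii) includes alternating layered, staircase and tree circuits built from 2-design blocks. Combining the theorem with Eq.~\eqref{eq:Gv} gives the polynomial counterpart of Corollary~\ref{cor:one}.

\begin{cor}\label{cor:two}
In the setting of Theorem~\ref{thm:main}, let $\eta_0$ be constant and $M\le\poly(n)$. Then $G\ge1/\poly(n)$ if and only if $1/f\le\poly(n)$. If $f=n^{-\omega(1)}$, then $\log(1/G)=\Theta(\log(1/f))$.
\end{cor}

The proof is in Appendix~\ref{ap:main}, and its idea is as follows. Let $\pi(S)$ be the mean squared coefficient in $H_U$ of a Pauli string with support $S$. Then $v=\sum_S\pi(S)$, and $v$ is much larger than $f$ when this sum consists of many tiny terms. A gate that randomizes the position of a string also tends to lengthen it, which lowers $v$. But strings can shrink again, and gates repeated within a small cluster move them arbitrarily often at bounded cost to $v$. One therefore cannot charge a loss to each gate. We show instead that
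\begin{equation}\label{eq:Phi}
\Phi(\pi)=\sum_{S\ne\emptyset}\lambda^{|S|}\Big(\max_{T\supseteq S}\pi(T)\Big)^{s}
\end{equation}
never increases, for suitable $s<1$ and $\lambda>0$. The maximum pays in advance for every set into which a string might later shrink. Since $s<1$, a bound on $\Phi$ limits the total contribution of tiny terms.

\medskip
\paragraph*{Individual derivatives.} A particular derivative can be small even when $v$ is large~\cite{Li}. It is then governed by its own frame potential. For an angle $\theta_k$ outside the input layer, define $f_k$ by Eq.~\eqref{eq:f} with $\frac12\partial_kH_U$ in place of $H_U$, and let $v_k=\frac14\Var\partial_kC$. Theorems~\ref{thm:one} and \ref{thm:main} hold with $(v_k,f_k)$ in place of $(v,f)$.

\medskip
\paragraph*{Other inputs and correlated parameters.} For an input-scrambled ansatz and any input state, $\Var C\le v^{\log_3(3/2)}$, where $v$ is the value for a pure product input. Our upper bounds therefore extend to entangled and mixed inputs with a smaller exponent. Theorem~\ref{thm:one} also allows arbitrary correlations within $U'$. If each angle of $U'$ is shared by at most $m$ gates, Eq.~\eqref{eq:Gv} holds with upper bound $4m^2v$, so Corollary~\ref{cor:one} survives for $m\le\poly(n)$. Appendix~\ref{ap:ext} proves the claims in these two paragraphs.

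\subsection{Extremal Examples}

We now show how far the bounds can be improved. The proofs are in Appendix~\ref{ap:ex}.

\medskip
\paragraph*{One scrambling layer.} If $U'=\openone$ and $H$ is a Pauli string of weight $k$, then $v=f=3^{-k}$. Thus Eq.~\eqref{eq:low} is attained. The upper bounds are matched by the following family.

\begin{thm}\label{thm:opt}
For every odd $k\le n/4$ there is a fixed unitary $U'$ for which the input-scrambled ansatz with $H=Z_1$ has
\begin{equation}
v\ge\frac{3^{-k}}{2n+2},\qquad f\le3^{-k}\binom nk^{-1}.
\end{equation}
Consequently, for each fixed $r\ge2$, Eq.~\eqref{eq:up} is tight up to a factor $\poly(n)$, and the exponent $1/\log_3(6n)$ is optimal up to a factor $1+o(1)$.
\end{thm}

Taking $k=\Theta(\log n)$ gives $v\ge1/\poly(n)$ and $f\le n^{-\Omega(\log n)}$. Hence Corollary~\ref{cor:two} is false if only the input is scrambled. We do not claim that this $U'$ has an efficient circuit.

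\medskip
\paragraph*{Scrambling around every gate.} Binary trees limit the exponent in Theorem~\ref{thm:main}.

\begin{thm}\label{thm:tree}
Suppose that $v\le Kf^c$, with constants $K$ and $c>0$, for $H=Z_1$ and all gate-scrambled ans\"atze in a given class.

(a) If the class allows all gate distributions with $\eta\ge\eta_0$, where $0<\eta_0\le2/3$, then $c\le2.4\,\eta_0$.

(b) If the class consists of all circuits of Haar-random two-qubit gates, then $c\le\ln(5/2)/\ln(25/2)<0.37$.
\end{thm}

The best exponent is therefore $\Theta(\eta_0)$ for general gate distributions, and lies in $[0.28,0.37]$ for Haar-random gates. The factor $M$ in Eq.~\eqref{eq:main} is also needed: $U'=\openone$ and $H=M^{-1/2}\sum_{i\le M}Z_i$ give $v=1/3$ and $f=1/(3M)$.

\section{Discussion}

For locally scrambled ans\"atze on product inputs, the link between expressibility and gradients found in Ref.~\cite{Holmes} runs in both directions. A single number detects the barren plateaus caused by depth and those caused by global costs. Under the assumptions of Corollary~\ref{cor:two}, an ansatz has an inverse-polynomial gradient variance exactly when the measured operator explores a polynomial effective dimension. No choice of connectivity or gate order evades this trade-off.

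The dependence of $f$ on $H$ is essential, since the same ansatz can have a plateau for one cost and not for another. Our results are thus consistent with ans\"atze that are trainable while being expressive by a state-dependent measure~\cite{Nakaji}. They also concern only the initial distribution of the angles, and say nothing about whether training reaches a good minimum.

Three questions remain open. The first is the exact exponent for Haar-random gates, and whether trees attain it. The second is whether the logarithm in Theorem~\ref{thm:main}(ii) can be removed. The example behind Theorem~\ref{thm:tree}(a) uses random SWAPs and does not decide this. The third is whether Theorem~\ref{thm:main} extends to entangling layers, such as CZ ladders, that have no rotations between overlapping gates.

\onecolumngrid
\appendix
\bigskip
\begin{center}{\Large\bf Appendices}\end{center}

Appendix~\ref{ap:pre} collects standard second-moment facts. The remaining appendices prove the results of the main text.

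\section{Preliminaries}\label{ap:pre}

\noindent\textbf{Scramblers.} Write $\sigma_1,\sigma_2,\sigma_3$ for $X,Y,Z$. The gate in Eq.~\eqref{eq:scr} satisfies
\begin{equation}\label{eq:design}
\E\,u^\dagger\sigma_\mu u=0,\qquad
\E\,(u^\dagger\sigma_\mu u)\otimes(u^\dagger\sigma_\nu u)=\frac{\delta_{\mu\nu}}3\sum_{\kappa}\sigma_\kappa\otimes\sigma_\kappa .
\end{equation}
To see this, note that the $\sigma_\mu$ carry spin $1$, and their tensor products carry spins $0$, $1$ and $2$. In spin $\ell$, averaging over rotations about an axis projects onto the one vector invariant under those rotations. For two axes at angle $\alpha$, these unit vectors have overlap $P_\ell(\cos\alpha)$, where $P_\ell$ is the Legendre polynomial. The average over $u$ therefore has norm $|P_\ell(0)P_\ell(1/\sqrt3)|$ in spin $\ell$. This vanishes for $\ell=1,2$, which gives Eq.~\eqref{eq:design}.

\medskip
\noindent\textbf{The Pauli spectrum.} Expand $H_U=\sum_Ph_PP$ over Pauli strings. The $h_P$ are real, and $\sum_Ph_P^2=1$ by Eq.~\eqref{eq:norm}. By Eq.~\eqref{eq:design}, a layer of scramblers removes the terms $P\otimes Q$ with $P\ne Q$ and equalizes the $3^{|S|}$ strings with support $S$ (see, e.g., Ref.~\cite{Angrisani}). So for an input-scrambled ansatz
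\begin{equation}\label{eq:diag}
\E H_U^{\otimes2}=\sum_P\pi(\supp P)\,P\otimes P,\qquad\pi\ge0,\quad\pi(\emptyset)=0,
\end{equation}
and $\E C=0$. A pure product state has $\sum_{\supp P=S}\Tr[P\rho]^2=1$ for every $S$. Also $f=\|\E H_U^{\otimes2}\|_2^2/d^2$. Hence
\begin{equation}\label{eq:three}
1=\sum_S3^{|S|}\pi(S),\qquad v=\sum_S\pi(S),\qquad f=\sum_S3^{|S|}\pi(S)^2 .
\end{equation}
We write $p_S=\sum_{\supp P=S}\E h_P^2=3^{|S|}\pi(S)$. The $p_S$ form a probability distribution on nonempty sets.

\medskip
\noindent\textbf{Proof of Eq.~\eqref{eq:Gv}.} Fix the $V_j$ and $W_j$. Any real linear functional $F$ of $H_U$ has a Fourier series in $\thv$ with frequencies $\omega\in\{0,\pm2\}^D$. Therefore $\E\,\partial_kF=0$, and by Parseval's identity
\begin{equation}\label{eq:parseval}
\E(\partial_kF)^2=4\sum_{\omega:\,\omega_k\ne0}|\hat F(\omega)|^2\le4\,\E F^2 .
\end{equation}
Taking $F=C$ and averaging over the $V_j$ and $W_j$ gives $G\le4v$. The average of $C$ over the $3n$ input angles is zero for all values of the other angles. Every frequency present in $C$ thus involves an input angle. Summing the equality in Eq.~\eqref{eq:parseval} over these angles gives $3nG\ge4v$.

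\section{Proof of Theorem~\ref{thm:one}}\label{ap:one}

By Eq.~\eqref{eq:three}, $f=\sum_Sp_S\pi(S)\le\sum_S\pi(S)=v$. For the upper bound, write
\begin{equation}\label{eq:holder1}
\pi(S)=\big(3^{|S|}\pi(S)\big)^{1-2/r}\,\big(3^{|S|}\pi(S)^2\big)^{1/r}\,\big(3^{(1-r)|S|}\big)^{1/r}.
\end{equation}
Sum over nonempty $S$ and apply H\"older's inequality. The three sums are $1$, $f$ and $(1+3^{1-r})^n-1$, which proves Eq.~\eqref{eq:up}. For $r=\log_3(6n)\ge2$, the last sum is $(1+\frac1{2n})^n-1<1$. \qed

\section{Proof of Proposition~\ref{prop:other}}\label{ap:other}

Write $U=U'\bigotimes_iu_i$, where the $u_i$ now denote the gates of the first layer. Let $\Gamma_{PQ}=\E h_Ph_Q$, so that $f=\|\Gamma\|_2^2$, and let $\Gamma'$ be the same matrix for $H_{U'}$. Their diagonal blocks $\Gamma_S$ and $\Gamma'_S$ on strings with support $S$ are positive semidefinite and have the same trace $p_S$. Put $Q(t)=\sum_Sp_St^{|S|}$. We show that in both cases
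\begin{equation}\label{eq:goal}
\frac2nQ(1/6)\le G\le4Q(1/2),\qquad \sum_Sp_S^2\,3^{-|S|}\le f\le\sum_Sp_S^2\,2^{-|S|}.
\end{equation}
This suffices. By Jensen's inequality, $Q(1/6)\ge Q(1/8)\ge Q(1/2)^3\ge f^3$ and $Q(1/2)^2\le Q(1/4)\le Q(1/3)$. Applying Eq.~\eqref{eq:holder1} to $3^{-|S|}p_S$ gives $Q(1/3)^r\le f(1+3^{1-r})^n$.

The lower bound on $f$ in Eq.~\eqref{eq:goal} is the Cauchy--Schwarz inequality for the diagonal of each $\Gamma_S$. We prove the other three bounds case by case.

\medskip
\paragraph*{Case (a).} The Bloch vector of $u_i|0\rangle$ has mean zero and second-moment matrix $\operatorname{diag}(\frac14,\frac14,\frac12)$. Hence $Q(1/4)\le\E C^2\le Q(1/2)$, and $C$ averages to zero over the $2n$ input angles. The proof of Eq.~\eqref{eq:Gv} now gives the bounds on $G$.

Let $R_i\in SO(3)$ be the action of $u_i$ on Pauli coefficients. Since $P_1(0)=0$, we have $\E R_i=0$, so $\Gamma$ is block diagonal in the supports. Its blocks are $\Gamma_S=\mathcal T^{\otimes|S|}(\Gamma'_S)$, where $\mathcal T(A)=\E R_iAR_i^{T}$. The map $\mathcal T$ fixes the identity and preserves the traceless matrices, on which its Hilbert--Schmidt operator norm is $|P_2(0)|=\frac12$. Thus $\mathcal T^\dagger\mathcal T\le\frac14\,\mathrm{id}+\frac34\Pi$, with $\Pi(A)=\Tr[A]\,\openone/3$. Taking tensor powers,
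\begin{equation}
\|\Gamma_S\|_2^2\le\sum_{J\subseteq S}\Big(\frac14\Big)^{|S|-|J|}\Big(\frac34\Big)^{|J|}3^{-|J|}\,\|\Tr_J\Gamma'_S\|_2^2\le2^{-|S|}p_S^2 ,
\end{equation}
because each partial trace is positive semidefinite with trace $p_S$.

\medskip
\paragraph*{Case (b).} A Clifford gate permutes the operators $P\otimes P$. A uniformly random Pauli rotation either fixes $P\otimes P$ or averages it with one other such operator. So $\Gamma$ and $\Gamma'$ are diagonal. On each qubit of the support, the first layer keeps the Pauli with probability $\frac23$ and changes it to each of the other two with probability $\frac16$. This probability vector has squared norm $\frac12$, so $\|\Gamma_S\|_2\le2^{-|S|/2}p_S$ by the triangle inequality.

The squared Bloch components of the input are $(\frac12,0,\frac12)$. Hence
\begin{equation}
\E C^2=\sum_P\Gamma'_{PP}\prod_{i\in\supp P}m(P_i),\qquad m(X)=m(Z)=\tfrac5{12},\quad m(Y)=\tfrac16 .
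\end{equation}
Equation~\eqref{eq:parseval} gives $G\le4\E C^2\le4Q(1/2)$. For the derivative with respect to the first-layer angle of qubit $i$, only strings with $i\in\supp P$ contribute, and the factor $m(P_i)$ becomes $1$ for $X$ or $Z$ and $\frac23$ for $Y$. The $n$ variances therefore sum to at least $4Q(1/6)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

The lower bound is Eq.~\eqref{eq:low}. For the upper bound we follow $\pi$ through the circuit in the Heisenberg picture.

\subsection{The action of one gate}

Every wire segment carries one scrambler. We first average over the last scrambler on each qubit. If $H=\sum_Pc_PP$, this gives Eq.~\eqref{eq:diag} with
\begin{equation}\label{eq:pi0}
\pi_0(S)=3^{-|S|}\sum_{\supp P=S}c_P^2 .
\end{equation}
We then take the gates in reverse order, each together with the two scramblers on its input wires. Each step preserves the form of Eq.~\eqref{eq:diag} and acts on $\pi$ by a linear map $\mathcal K$. This is the usual Markov chain on Pauli strings~\cite{ODP,HarrowLow}.

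\begin{lem}\label{lem:gate}
Let the gate act on $i,j$, and let $R$ contain neither qubit. Then $\mathcal K$ fixes $\pi(R)$ and maps $x=\pi(R\cup\{i\})$, $y=\pi(R\cup\{j\})$, $z=\pi(R\cup\{i,j\})$ to
\begin{equation}\label{eq:update}
x'=ax+by+\eta z,\qquad y'=bx+ay+\eta z,\qquad z'=\frac\eta3(x+y)+\Big(1-\frac{2\eta}3\Big)z .
\end{equation}
Moreover $\eta\le2/3$, and a fixed gate has $\min(a,b)\le\eta$.
\end{lem}

\begin{proof}
By linearity it suffices to treat a fixed gate $W$. The matrix $T(P,Q)=(\Tr[QW^\dagger PW]/4)^2$ on the $15$ nonidentity two-qubit strings is doubly stochastic. Let $t(A,B)$ be its sum over $\supp P=A$ and $\supp Q=B$. After the two scramblers are averaged,
\begin{equation}
(\mathcal K\pi)(R\cup B)=3^{-|B|}\sum_{A\neq\emptyset}t(A,B)\,\pi(R\cup A)\qquad\text{for }\emptyset\ne B\subseteq\{i,j\}.
\end{equation}
The sums $t(A,B)$ do not change when $W$ is multiplied by single-qubit gates on either side. We may therefore use the canonical form $W=\exp(i\sum_\mu\alpha_\mu\sigma_\mu\otimes\sigma_\mu)$~\cite{Kraus}, which is symmetric in the two qubits. The rows of $t$ for $A=\{i\}$ and $A=\{j\}$ are then $(3a,3b,3\eta)$ and $(3b,3a,3\eta)$. The column sums are $(3,3,9)$, so the last row is $(3\eta,3\eta,9-6\eta)$. This gives Eq.~\eqref{eq:update}.

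Let $q_\mu=\sin^22\alpha_\mu$. The operator $W^\dagger X_iW=X_i\,e^{2i\alpha_2Y_iY_j}e^{2i\alpha_3Z_iZ_j}$ has squared coefficient $(1-q_2)(1-q_3)$ on $X_i$ and $q_2q_3$ on $X_j$. Its other terms have weight two. The same holds for $Y_i$ and $Z_i$ with the indices permuted.

Now take three independent bits that equal $1$ with probabilities $q_1,q_2,q_3$, and choose two of them at random. Then $a$, $b$ and $\eta$ are the probabilities that the chosen bits are both $0$, both $1$, and different. At most two of the three pairs can differ, so $\eta\le2/3$. Suppose that two of the $q_\mu$ are at most $\frac12$. Then every pair $\{\mu,\nu\}$ contains such an index $\mu$, and $q_\mu q_\nu\le(1-q_\mu)q_\nu$. Hence $b\le\eta$. Otherwise two of the $q_\mu$ exceed $\frac12$, and the same argument gives $a\le\eta$.
\end{proof}

\subsection{A monotone}

Call a function on subsets \emph{decreasing} if adding an element never increases it. The envelope $\bar\pi(S)=\max_{T\supseteq S}\pi(T)$ is the smallest decreasing function above $\pi$, and $\Phi(\pi)=\sum_{S\ne\emptyset}\lambda^{|S|}\bar\pi(S)^s$. The use of a fractional power was suggested by the percolation inequality $\Pr_{p^\gamma}(E)\le\Pr_p(E)^\gamma$ for increasing events $E$ and $\gamma\ge1$~\cite{Grimmett}, applied to the walk of Refs.~\cite{Dalzell,Napp}. The proof below uses neither.

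\begin{lem}\label{lem:mono}
Let $0<s\le1$ and $\lambda>0$. Suppose that a gate satisfies
\begin{align}
\max(a,\eta/3)^s+\max(b,\eta/3)^s+\lambda(\eta/3)^s&\le1,\label{eq:C1}\\
2\max(1-\eta,2\eta/3)^s+\lambda(2\eta/3)^s&\le2.\label{eq:C2}
\end{align}
Then $\Phi(\mathcal K\pi)\le\Phi(\pi)$ for every $\pi\ge0$.
\end{lem}

\begin{proof}
For each $R$ avoiding $i$ and $j$, let $w,x,y,z$ be the values of $\bar\pi$ on $R$, $R\cup\{i\}$, $R\cup\{j\}$ and $R\cup\{i,j\}$. Then $w\ge x\ge z$ and $w\ge y\ge z$. Compute $x',y',z'$ by Eq.~\eqref{eq:update}, and define a function $g$ on the same four sets by the values
\begin{equation}
w,\qquad\max(x',z'),\qquad\max(y',z'),\qquad z' .
\end{equation}
The coefficients of $\mathcal K$ are nonnegative, so $g\ge\mathcal K\bar\pi\ge\mathcal K\pi$.

The function $g$ is decreasing. Adding a qubit to $R$ does not increase $w,x,y,z$, and hence does not increase any of the four values. Adding $i$ or $j$ does not increase $g$ either, because $x',y',z'$ are averages of $x,y,z$ and so are at most $w$. Therefore $g$ lies above the envelope of $\mathcal K\pi$. It remains to show, for each $R$, that
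\begin{equation}\label{eq:local}
\max(x',z')^s+\max(y',z')^s+\lambda z'^{\,s}\le x^s+y^s+\lambda z^s .
\end{equation}

Regard the left side as a function $\Psi$ of the nonnegative vector $(\xi_1,\xi_2,\xi_3)=(x^s,y^s,z^s)$. The quantity $x'^{\,s}=(a\xi_1^{1/s}+b\xi_2^{1/s}+\eta\xi_3^{1/s})^s$ is a weighted $\ell_{1/s}$ seminorm of this vector, and so are $y'^{\,s}$ and $z'^{\,s}$. Since $1/s\ge1$, Minkowski's inequality shows that $\Psi$ is subadditive and positively homogeneous. By symmetry we may assume $x\ge y$. Then
\begin{equation}
(\xi_1,\xi_2,\xi_3)=(\xi_1-\xi_2)(1,0,0)+(\xi_2-\xi_3)(1,1,0)+\xi_3(1,1,1)
\end{equation}
has nonnegative coefficients. Conditions \eqref{eq:C1} and \eqref{eq:C2} say that $\Psi(1,0,0)\le1$ and $\Psi(1,1,0)\le2$, while $\Psi(1,1,1)=2+\lambda$. Thus
\begin{equation}
\Psi\le(\xi_1-\xi_2)+2(\xi_2-\xi_3)+(2+\lambda)\xi_3=\xi_1+\xi_2+\lambda\xi_3 ,
\end{equation}
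which is Eq.~\eqref{eq:local}. Multiply it by $\lambda^{|R|+1}$ and sum over $R$. The terms with $S=R$ are the same for $g$ and $\bar\pi$, so the lemma follows.
\end{proof}

\subsection{From the monotone to Eq.~\eqref{eq:main}}

Write $s=1-\delta$. Suppose that no gate increases $\Phi$, and that
\begin{equation}\label{eq:side}
1+\lambda\le3^s,\qquad\lambda\,3^\delta\ge1 .
\end{equation}
By Eq.~\eqref{eq:pi0} and the subadditivity of $t\mapsto t^s$, we have $\bar\pi_0(S)^s\le\sum_{P:\,\supp P\supseteq S}|c_P|^{2s}3^{-s|P|}$, where $|P|$ is the weight of $P$. The final $\pi$ therefore satisfies
\begin{equation}\label{eq:frac}
\sum_S\lambda^{|S|}\pi(S)^s\le\Phi(\pi)\le\Phi(\pi_0)\le\sum_P|c_P|^{2s}\Big(\frac{1+\lambda}{3^s}\Big)^{|P|}\le\sum_P|c_P|^{2s}\le M^\delta .
\end{equation}
The last step uses concavity and $\sum_Pc_P^2=1$. The second condition in Eq.~\eqref{eq:side} gives
\begin{equation}\label{eq:holder2}
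\pi(S)\le\big(\lambda^{|S|}\pi(S)^s\big)^{1/(1+\delta)}\big(3^{|S|}\pi(S)^2\big)^{\delta/(1+\delta)} .
\end{equation}
Summing over $S$ and applying H\"older's inequality yields $v\le(Mf)^{\delta/(1+\delta)}$. Because $v\le1$, the bound also holds with any smaller positive exponent.

\subsection{Choice of constants}

A fixed SWAP only relabels the qubits and leaves $\Phi$ unchanged. For the other gates, first set $s=\lambda=1$. Since $a+b=1-\eta$ and $\eta\le2/3$, the left sides of Eqs.~\eqref{eq:C1} and \eqref{eq:C2} are then at most
\begin{equation}\label{eq:slack}
\max\Big(1-\frac{2\eta}3,\frac{2\eta}3\Big)+\frac\eta3=1-\frac\eta3
\qquad\text{and}\qquad
\max\Big(2-\frac{4\eta}3,2\eta\Big)\le2\Big(1-\frac\eta3\Big).
\end{equation}

\medskip
\paragraph*{Part (i).} Take $\lambda=1$ and $\delta=\eta_0/4\le1/6$. Then Eq.~\eqref{eq:side} holds, as $3^{5/6}>2$. By concavity, $t_1^s+t_2^s+t_3^s\le3^\delta(t_1+t_2+t_3)^s$. Also
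\begin{equation}
3^\delta\Big(1-\frac\eta3\Big)^s\le\exp\Big[\eta_0\Big(\frac{\ln3}4-\frac5{18}\Big)\Big]\le1 .
\end{equation}
Together with Eq.~\eqref{eq:slack}, this proves Eqs.~\eqref{eq:C1} and \eqref{eq:C2}. The exponent is $\delta/(1+\delta)=\eta_0/(4+\eta_0)$.

\medskip
\paragraph*{Part (ii).} Take $\lambda=1$ and $\delta=1/[10\ln(3/\eta_0)]\le1/15$, so that Eq.~\eqref{eq:side} holds. We use
\begin{equation}
t^s\le t+\delta(1-t)\quad(0\le t\le1),\qquad t^s\le e^{0.1}t\le1.11\,t\quad(t\ge\eta_0/3).
\end{equation}
By Lemma~\ref{lem:gate} and symmetry, we may assume $b\le\eta$, and so $a\ge1-2\eta$. In each of Eqs.~\eqref{eq:C1} and \eqref{eq:C2}, apply the first estimate to the first term and the second estimate to the remaining terms. Each left side exceeds its value at $s=1$ by at most $2\eta\delta+0.11\cdot\frac43\eta<\eta/3$. By Eq.~\eqref{eq:slack}, both conditions hold. The exponent is $\delta/(1+\delta)=1/[1+10\ln(3/\eta_0)]$.

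\medskip
\paragraph*{Part (iii).} A two-qubit 2-design has $a=b=\eta/3=1/5$. Both conditions then follow from $2+\lambda\le5^s$. Take $\lambda=2/3$ and $\delta=0.39$. The required inequalities are
\begin{equation}
5^{0.61}>2.669>\tfrac83,\qquad3^{0.61}>1.95>\tfrac53,\qquad3^{0.39}>1.53>\tfrac32 ,
\end{equation}
and the exponent is $0.39/1.39>0.28$.

Now consider a 2-design on a larger block $B$, and use the inner product on set functions with weights $3^{|S|}$. The map $\mathcal K_B$ is the orthogonal projection onto the functions for which $\pi(R\cup A)$ is the same for all nonempty $A\subseteq B$, for each $R$ outside $B$. This space is the intersection of the corresponding spaces for the pairs in $B$, since any two nonempty subsets of $B$ are joined by adding and removing single elements without passing through $\emptyset$. Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges~\cite{Halperin}. So $\mathcal K_B$ is a limit of products of two-qubit maps. As $\Phi$ is continuous, $\mathcal K_B$ does not increase it. \qed

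\section{Extensions of the bounds}\label{ap:ext}

\paragraph*{Individual derivatives.} If $\theta_k$ is outside the input layer, then $\frac12\partial_kH_U$ is a traceless operator conjugated by that layer. Its second moment has the form of Eq.~\eqref{eq:diag} with some function $\pi_k$. As before, $v_k=\sum_S\pi_k(S)$ and $f_k=\sum_S3^{|S|}\pi_k(S)^2$. Equation~\eqref{eq:parseval} with $F=h_P$ gives $\pi_k\le\pi$. Hence $\sum_S3^{|S|}\pi_k(S)\le1$, and in the setting of Theorem~\ref{thm:main}, $\pi_k$ also obeys Eq.~\eqref{eq:frac}. The lower bound and the two applications of H\"older's inequality use nothing else.

\medskip
\paragraph*{Other inputs.} For any state with reduced state $\rho_S$, we have $\sum_{\supp P=S}\Tr[P\rho]^2\le2^{|S|}\Tr\rho_S^2\le2^{|S|}$. By Eq.~\eqref{eq:diag} and Jensen's inequality,
\begin{equation}
\Var C\le\sum_Sp_S(2/3)^{|S|}\le\Big(\sum_Sp_S3^{-|S|}\Big)^{\log_3(3/2)}=v^{\log_3(3/2)}.
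\end{equation}

\medskip
\paragraph*{Correlated parameters.} Equations~\eqref{eq:diag} and \eqref{eq:three} require only that $U'$ be independent of the input layer, and the same is true of the lower bound in Eq.~\eqref{eq:Gv}. If a uniform angle is shared by at most $m$ gates, its frequencies are at most $2m$ in absolute value. Parseval's identity then gives $G\le4m^2v$.

\section{Proofs for the extremal examples}\label{ap:ex}

\subsection{Theorem~\ref{thm:opt}}

We use a polynomial with random signs~\cite{Kahane}. Let $N=\binom nk$, $w=1/(2n+2)$ and $Z_S=\prod_{i\in S}Z_i$. For independent uniform signs $\epsilon_S$, put
\begin{equation}
A=\sqrt{w/N}\sum_{|S|=k}\epsilon_SZ_S .
\end{equation}
By Hoeffding's inequality, each of the $2^n$ diagonal entries of $A$ exceeds $1$ in absolute value with probability at most $2e^{-(n+1)}$. Since $2^{n+1}e^{-(n+1)}<1$, we can fix signs with $\|A\|_\infty\le1$. Define
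\begin{equation}
B=A+X^{\otimes n}\sqrt{\openone-A^2}.
\end{equation}
As $k$ is odd, $X^{\otimes n}$ anticommutes with $A$ and commutes with $A^2$. So $B$ is Hermitian and traceless, and $B^2=\openone$. Hence $B=U'^\dagger Z_1U'$ for some unitary $U'$.

Every Pauli string in the second term of $B$ has full support. Thus $p_S=w/N$ for $|S|=k$, and the full set has weight $1-w$. It follows that $v\ge w3^{-k}$ and
\begin{equation}
f=\frac{w^2}{3^kN}+\frac{(1-w)^2}{3^n}\le\frac1{3^kN},
\end{equation}
where we used $3^kN\le3^{n/4}2^n\le3^n$.

For the first consequence, fix $r\ge2$ and let $y=3^{1-r}\le1/3$. Then $v^r/f\ge w^r\binom nky^k$. For large $n$, take the largest odd $k\le ny/(1+y)$, which is at most $n/4$. It lies within $3$ of the index of the largest term in the expansion of $(1+y)^n$. That term is at least $(1+y)^n/(n+1)$, and the ratios of consecutive terms near it tend to $1$. So $v^r/f\ge(1+y)^n/\poly(n)$.

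For the second consequence, take $k$ odd and of order $(\log n)^2$. Since $N\ge(n/k)^k$,
\begin{equation}
\frac{\ln(1/f)}{\ln(1/v)}\ge\frac{k\ln(3n/k)}{k\ln3+\ln(2n+2)}=(1-o(1))\log_3n .
\end{equation}
This matches the exponent in Theorem~\ref{thm:one}. \qed

\subsection{Theorem~\ref{thm:tree}}

The tree of depth $0$ is one qubit with a scrambler. The tree of depth $L+1$ consists of two independent trees of depth $L$, followed by a gate on their two root qubits and then by scramblers on those qubits. The first of the two qubits is the new root, and $H$ is $Z$ on the root.

After the last gate is applied in the Heisenberg picture, the support is the left root, the right root or both, with probabilities $a$, $b$ and $\eta$. The two subtrees then evolve independently, and a nonempty support stays nonempty. Using $v=\sum_Sp_S3^{-|S|}$ and $f=\sum_Sp_S^23^{-|S|}$, we obtain
\begin{equation}
v_{L+1}=(1-\eta)v_L+\eta v_L^2,\qquad f_{L+1}=(a^2+b^2)f_L+\eta^2f_L^2,\qquad v_0=f_0=\tfrac13 .
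\end{equation}
In particular $v_L\ge(1-\eta)^L/3$. If $a=b$, induction gives $f_{L+1}\le[\frac12(1-\eta)^2+\frac13\eta^2]f_L\le f_L/2$, so $f_L\le2^{-L}/3$.

For part (a), use the gate $e^{i\alpha Z\otimes Z}$ with $\sin^22\alpha=3\eta_0/2$, followed by a SWAP with probability $\frac12$. It has $\eta=\eta_0$ and $a=b$. Letting $L\to\infty$ in $v_L\le Kf_L^c$ gives $c\le-\log_2(1-\eta_0)$. By convexity on $[0,2/3]$, this is at most $\frac32\eta_0\log_23<2.4\,\eta_0$.

For part (b), we have $v_L\ge(2/5)^L/3$ and $f_{L+1}=\frac2{25}f_L(1+\frac92f_L)$. The $f_L$ are summable, so $f_L=O((2/25)^L)$. Letting $L\to\infty$ gives $c\le\ln(5/2)/\ln(25/2)$. \qed

\end{document}
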